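# Feedback Bias of the De-biased Lasso in High-dimensional Sparse Vector Autoregression

Claude

*Autonomous unpublished manuscript*

## Abstract

De-biased Lasso confidence intervals for the transition matrix of a high-dimensional vector autoregression (VAR) are usually justified by assuming that the stationary precision matrix is sparse. This assumption does not follow from sparsity of the model, and with an exogenous design it can be dropped. In this article, we determine how the intervals behave without it. For an arbitrary well-conditioned precision matrix, the $t$-statistic is asymptotically a standard normal variable plus an explicit bias, formed from lagged traces of the nodewise projection matrix. The intervals are valid when the precision row has $o(\sqrt n)$ non-zero elements, with no logarithmic factor, and this order is sharp. In a VAR with identity error covariance and at most five non-zero coefficients per row, we find a critical coupling strength. Above it, the normal, residual bootstrap and wild bootstrap intervals have coverage tending to zero and report Granger causality in the wrong direction. Retuning the nodewise Lasso gives uniform validity up to row sparsity of about $n^{1/4}$ and no further. Finally, we reweight the nodewise regression so that the lagged traces cancel, which restores validity up to row sparsity $o(\sqrt n/\log p)$.

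*Keywords:* Bootstrap, De-biased Lasso, Granger causality, Nodewise Lasso, Stein's formula, Weak exogeneity

## 1 Introduction

In a vector autoregression, an element of the transition matrix measures how much one series helps to predict another. When the number of series $p$ exceeds the sample size $n$, a sparse transition matrix can be estimated by the Lasso (Basu and Michailidis, 2015). Confidence intervals are then obtained by de-biasing (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014).

Zhu and Liu (2020) proposed an economical version of this programme. They compute the nodewise Lasso once, share it among the $p$ equations, and hold the design fixed in two bootstrap schemes. They prove validity when each row of the transition matrix has $o(\sqrt n/\log p)$ non-zero elements and
$$\max_j q_j=o(\sqrt n/\log p),\tag{1}$$
where $q_j$ counts the non-zero off-diagonal elements in row $j$ of the stationary precision matrix $\Theta$. They attribute the need for (1) to serial dependence. However, $\Theta$ is determined by the dynamics, and it can be dense in a very sparse model (Krampe et al., 2021). With an exogenous design and Gaussian errors, de-biasing needs no sparsity of $\Theta$ (Javanmard and Montanari, 2014). It is therefore natural to ask what these three intervals do when (1) fails, and whether anything is lost by holding the design fixed.

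Earlier work gives sufficient conditions or changes the estimator. Zheng and Raskutti (2019) assume that $\Theta$ is sparse, and Adamek et al. (2023) allow $\ell_r$ sparsity with $r<1$. Krampe et al. (2021) compute $\Theta$ from a fitted model, under sparsity of the rows and columns of the transition matrix and of the error covariance or its inverse. Shi and Shah (2026) treat general regression methods under stability conditions. Deshpande et al. (2019) show by simulation that the noise term of a de-biased estimator can have non-zero mean in a VAR. They propose predictable weights under an $\ell_1$ constraint.

The closest theoretical work is that of Mikusheva and Sølvsten (2023), on least squares with fewer regressors than observations. They show that feedback from errors to future regressors causes a bias governed by lagged traces of a projection matrix, related to the bias of Nickell (1981). We know of no corresponding formula for the de-biased Lasso, where the projection is itself selected from the data, and of no sharp replacement for (1). We make three contributions.

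First, we derive the asymptotic distribution of the de-biased Lasso with no sparsity condition on $\Theta$. It follows that (1) can be relaxed to $q_j=o(\sqrt n)$, and that many dense rows are also allowed.

Second, we show that the new condition is sharp. The counterexample is a stable VAR with independent errors and bounded numbers of non-zero coefficients in every row and column. Both bootstrap intervals fail in it as well. We also show that no retuning of the nodewise penalty gives uniform validity once the transition matrix may have $n^{1/4+\delta}$ non-zero elements in a row.

Third, we use the bias formula to repair the method. The repaired nodewise regression depends only on the design, so it can still be shared among the equations.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For a matrix $X$, we write $X_j$ for column $j$, $X_{-j}$ for the other columns and $X_S$ for the columns in $S$. We put $\lambda_0=\sqrt{\log p/n}$. The $n\times n$ lag matrix $L$ is given by $(Lx)_1=0$ and $(Lx)_t=x_{t-1}$. The model and the indices $i,j$ may depend on $n$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may change from line to line.

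Section 2 describes the methods, Section 3 states the results and Section 4 concludes. All proofs are in the supplementary material.

## 2 Methods

We observe $\mathbf y_0,\dots,\mathbf y_n$ from the stationary model
$$\mathbf y_t=A\mathbf y_{t-1}+\mathbf e_t,\qquad \mathbf e_t\overset{\rm i.i.d.}{\sim}\mathcal N_p(0,\Sigma_e).$$
Let $\Sigma=\operatorname{Var}(\mathbf y_t)$ and $\Theta=\Sigma^{-1}$. Let $\Sigma_{e,i}$ be column $i$ of $\Sigma_e$, and let $\sigma_i^2=\operatorname{Var}(e_{it})$. Row $i$ of $A$ is $a_i$, and it has $s_i$ non-zero elements. With $X=(\mathbf y_0,\dots,\mathbf y_{n-1})^\top$, equation $i$ reads
$$Y_i=Xa_i+\varepsilon_i,\qquad \varepsilon_i=(e_{i1},\dots,e_{in})^\top .$$

### 2.1 De-biased Lasso

Let $\hat a_i^{\rm Lasso}$ minimize $\|Y_i-Xa\|^2/n+2\lambda\|a\|_1$, and let $\hat s_i$ be the size of its support. Put $\hat\sigma_i^2=\|Y_i-X\hat a_i^{\rm Lasso}\|^2/(n-\hat s_i)$.

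The nodewise Lasso $\hat\gamma_j$ minimizes $\|X_j-X_{-j}\gamma\|^2/n+2\mu\|\gamma\|_1$. It estimates $\gamma_j=\Sigma_{-j,-j}^{-1}\Sigma_{-j,j}$, which has $q_j$ non-zero elements. Let $\hat\theta_j\in\mathbb R^p$ equal $1$ in position $j$ and $-\hat\gamma_j$ elsewhere, so that the nodewise residual is $\hat Z_j=X\hat\theta_j$. Let $\hat q_j$ be the number of selected columns, and let $P_j$ be the orthogonal projection onto their span.

The de-biased Lasso, its standard error and its $t$-statistic are
$$\hat a_{ij}=\hat a^{\rm Lasso}_{ij}+\frac{\hat Z_j^\top(Y_i-X\hat a_i^{\rm Lasso})}{\hat Z_j^\top X_j},\qquad
\widehat{se}_{ij}=\frac{\hat\sigma_i\|\hat Z_j\|}{|\hat Z_j^\top X_j|},\qquad
T_{ij}=\frac{\hat a_{ij}-a_{ij}}{\widehat{se}_{ij}}.\tag{2}$$
The LDPE (low dimensional projection estimator) interval of level $1-\alpha$ treats $T_{ij}$ as standard normal.

### 2.2 Bootstrap de-biased Lasso

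The residual bootstrap (BtLDPE) draws errors $\varepsilon^*$ with replacement from the centred Lasso residuals. The wild bootstrap (MultiBtLDPE) multiplies those residuals by i.i.d. variables with mean zero, variance one and finite fourth moment.

Both schemes keep $X$ and $\hat Z_j$ fixed and set $Y_i^*=X\hat a_i^{\rm Lasso}+\varepsilon^*$. They recompute (2) with a Lasso penalty $\lambda^*\asymp\log p/\sqrt n$. The normal quantiles are then replaced by the conditional quantiles of
$$T^*_{ij}=(\hat a^*_{ij}-\hat a_{ij}^{\rm Lasso})/\widehat{se}^{\,*}_{ij}.$$
This is the centring and tuning analysed in Theorem 4 of Zhu and Liu (2020). The schemes originate in Dezeure et al. (2017).

### 2.3 Trace-corrected de-biased Lasso

Theorem 1 below shows that the bias of (2) is a combination of the traces $\operatorname{tr}(P_jL^h)$, $h\ge1$. Its coefficients are unknown, but the traces depend only on $X$. We therefore alter the nodewise regression until the corresponding traces vanish. Cancelling such traces with a filter is the idea of Mikusheva and Sølvsten (2023). For the Lasso the traces jump when the selected set changes, so we also modify the penalty.

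For $\beta\in\mathbb R^H$ and $t\in\mathbb R$, define
$$W(\beta)=I+\sum_{h=1}^H\beta_h\{L^h+(L^h)^\top\},\qquad
\pi(t)=\int_0^{|t|}\big\{2\mu-(\sqrt\mu-\sqrt x)_+^2\big\}\,dx .$$
The penalty $\pi$ is convex and lies between $\mu|t|$ and $2\mu|t|$. Given $W$, we solve
$$\min_\gamma\ (X_j-X_{-j}\gamma)^\top W(X_j-X_{-j}\gamma)/n+2\sum_k\pi(\gamma_k).\tag{3}$$
For a solution $\gamma$ with support $S$, put $w=W(X_j-X_{-j}\gamma)$ and
$$\begin{gathered}
D=\operatorname{diag}\big(\min\{1,\sqrt{|\gamma_k|/\mu}\}\big)_{k\in S},\qquad J=X_S^\top WX_S/n-I,\\
N=(I+DJ)^{-1}D,\qquad Q=WX_SNX_S^\top W/n .
\end{gathered}\tag{4}$$
The matrix $W-Q$ takes the place of $I-P_j$. Since $\operatorname{tr}(WL^h)=(n-h)\beta_h$ for $h\le H$, we seek $\beta$ with $\beta_h=\operatorname{tr}(QL^h)/(n-h)$.

> **Algorithm 1: Confidence intervals by the trace-corrected de-biased Lasso**
>
> **Input:** data, penalties $\lambda$ and $\mu$, number of lags $H$, level $1-\alpha$.
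>
> 1. For each $j$, start from $\beta=0$ and repeat $\lceil\log n\rceil$ times: solve (3) with $W=W(\beta)$, compute $Q$, and set $\beta_h\leftarrow\operatorname{tr}(QL^h)/(n-h)$ for $h\le H$.
> 2. For each $j$, solve (3) at the final $\beta$ and store $w_j=w$.
> 3. For each $i$, compute $\hat a_i^{\rm Lasso}$ and $\hat\sigma_i$.
> 4. Compute $\tilde a_{ij}$ and $\widetilde{se}_{ij}$ from (2), with $w_j$ in place of $\hat Z_j$.
>
> **Return:** $\tilde a_{ij}\pm z_{1-\alpha/2}\,\widetilde{se}_{ij}$, where $z_{1-\alpha/2}$ is the standard normal quantile.

If an iterate has $\|\beta\|_1>1/4$ or a required inverse does not exist, the algorithm returns the real line. This has probability tending to zero under our assumptions.

## 3 Theoretical results

### 3.1 Asymptotic distribution of the de-biased Lasso

**Assumption 1.** We have $p\ge n$ and $\log p=o(\sqrt n)$. For fixed $K\ge1$ and $\rho\in(0,1)$,
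$$\|A^h\|\le K\rho^h\ \ (h\ge0),\qquad \|\Sigma_e\|\le K,\qquad \|\Theta\|\le K,\qquad \sigma_i^2\ge1/K.$$

**Assumption 2.** The penalties are deterministic, with $C_0\lambda_0\le\lambda=O(\lambda_0)$ and $C_0\lambda_0\le\mu=o(1)$. Here $C_0$ is a sufficiently large constant depending only on $K$ and $\rho$.

**Assumption 3.** $s_i\,\mu\sqrt{\log p}=o(1)$.

Assumption 1 expresses stability and conditioning uniformly in the dimension. It allows a singular $\Sigma_e$, so it covers higher-order models in companion form. For the usual choice $\mu\asymp\lambda_0$, Assumption 3 is the condition $s_i\log p=o(\sqrt n)$. We assume no sparsity of $\Theta$, of $\Sigma_e$, or of the other rows of $A$.

Define the effective sparsity of the precision row by
$$\kappa_j=1+\sum_{k\ne j}\min\{1,\gamma_{jk}^2/\mu^2\}.$$

**Proposition 1.** *Under Assumptions 1 and 2, w.h.p., $\hat q_j\le C\kappa_j$ and $\|\hat\gamma_j-\gamma_j\|\le C\mu\sqrt{\kappa_j}$.*

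We always have $\kappa_j\le C\mu^{-2}$. At that order the nodewise Lasso need not be consistent, and the next theorem does not require it to be.

**Theorem 1.** *Under Assumptions 1–3,*
$$T_{ij}=\xi_{ij}+B_{ij}+o_p(1),\qquad \xi_{ij}\overset d\to\mathcal N(0,1),$$
*where*
$$B_{ij}=-\frac1{\sigma_i\|\hat Z_j\|}\sum_{h\ge1}\big(\hat\theta_j^\top A^{h-1}\Sigma_{e,i}\big)\operatorname{tr}(P_jL^h).\tag{5}$$
*Moreover, $|B_{ij}|\le C\hat q_j/\sqrt n$ w.h.p.*

In each summand of (5), the first factor is the response of the nodewise residual to an error in equation $i$ made $h$ periods earlier. The second is the total lag-$h$ sample autocorrelation of an orthonormal basis of the selected columns. We call $B_{ij}$ the feedback bias. It is present even when the initial Lasso estimates $a_i$ without error.

**Corollary 1.** *Suppose that Assumptions 1–3 hold.*

*(a) If $\kappa_j=o(\sqrt n)$, then $T_{ij}\overset d\to\mathcal N(0,1)$. Each of the following conditions suffices: $q_j=o(\sqrt n)$; $\|\gamma_j\|_1=o(\sqrt{\log p})$; $\mu n^{1/4}\to\infty$.*

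*(b) If the assumptions hold uniformly over the rows $i$, then, whatever the size of $\kappa_j$,*
$$\frac1p\sum_{i=1}^p\Big|P\big(|T_{ij}|\le z_{1-\alpha/2}\big)-(1-\alpha)\Big|\to0 .$$

Part (a) removes the logarithm from (1) and covers dense rows with bounded $\ell_1$ norm. Part (b) shows that coverage averaged over the whole matrix cannot reveal the bias in large samples. Individual intervals can nevertheless fail completely.

### 3.2 Failure of the de-biased Lasso and its bootstrap versions

Fix $\phi=0.9$ and a coupling strength $\omega>0$. Let the depth $d\to\infty$ satisfy $2^{d+3}\le p$. The *tree model* consists of one series $y_i$, series $v_k$ for $1\le k<2^{d+1}$, and series $u_k$ for $1\le k\le p-2^{d+1}$:
$$\begin{aligned}
y_{it}&=e_{it},\\
u_{k,t}&=\phi\,u_{k,t-1}+e^u_{k,t},\\
v_{k,t}&=\phi\,v_{k,t-1}+(1-\phi^2)\,\omega\,\big(\sqrt2\,u_{k,t-1}-u_{2k,t-1}-u_{2k+1,t-1}\big)+1_{\{k=1\}}\,y_{i,t-1}+e^v_{k,t}.
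\end{aligned}$$
All errors are independent and standard normal. The matrix $A$ has spectral radius $0.9$, at most five non-zero elements per row, and at most three per column. Assumption 1 holds with $\rho=0.95$ and $K=K(\omega)$ whenever $p\ge n$ and $\log p=o(\sqrt n)$.

Let $j$ be the index of $v_1$. Series $i$ is white noise and drives series $j$. We consider the reverse effect $a_{ij}$, which is zero. Define $\vartheta>0$ and $r\in(0,2)$ by
$$\cosh\vartheta=1+\frac1{4\omega^2},\qquad \frac1r=\frac12+\frac{\vartheta}{\log2}.$$
The exponent $r$ increases from $0$ to $2$ with $\omega$. It equals $1$ at
$$\omega_c=(2+3/\sqrt2)^{1/2}\approx2.03,$$
where the coefficients linking $u$ to $v$ are about $0.55$ and $-0.39$.

**Theorem 2.** *Consider the tree model under Assumptions 1 and 2.*

*(a) We have $\kappa_j\asymp\min(2^d,\mu^{-r})$. W.h.p., $\hat a_i^{\rm Lasso}=a_i=0$ and*
$$-C\kappa_j/\sqrt n\le B_{ij}\le-c\,\kappa_j/\sqrt n .$$
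*Consequently, $T_{ij}\overset d\to\mathcal N(0,1)$ if and only if $\kappa_j=o(\sqrt n)$.*

*(b) If $\kappa_j/\sqrt n\to\infty$, then $-\hat a_{ij}\asymp\kappa_j/n$ w.h.p. The LDPE, BtLDPE and MultiBtLDPE intervals then cover $a_{ij}$ with probability tending to zero.*

**Corollary 2.** *Let $p=n$ and $\mu\asymp\lambda_0$ in Theorem 2.*

*(a) Let $2^d\asymp n$. If $\omega\le\omega_c$, the LDPE interval for $a_{ij}$ is asymptotically valid. If $\omega>\omega_c$, all three intervals have coverage tending to zero, and w.h.p.*
$$-\hat a_{ij}\asymp n^{r/2-1}(\log n)^{-r/2}.$$

*(b) Let $\omega>\omega_c$ and let $d$ be arbitrary. Then $\max_kq_k\asymp2^d$, and $T_{ij}\overset d\to\mathcal N(0,1)$ if and only if $\max_kq_k=o(\sqrt n)$. If $\max_kq_k/\sqrt n\to\infty$, all three coverage probabilities tend to zero.*

Thus $\sqrt n$ is the exact order at which (1) can be relaxed no further. Above $\omega_c$, all three methods conclude that a white noise series is predicted by the series it drives. For large $\omega$, the de-biased estimate converges at an arbitrarily slow polynomial rate, although the Lasso estimate it corrects is exact.

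A larger nodewise penalty selects fewer columns and so reduces the feedback bias. It also leaves more of the shrinkage bias of the initial Lasso. The next result locates the limit of this trade-off.

**Theorem 3.** *Let $p=n$ and $0<\delta<1/4$.*

*(a) Take $\mu=n^{-1/4+\delta/2}$ and $\lambda$ as in Assumption 2. Then $T_{ij}\overset d\to\mathcal N(0,1)$ for every sequence of models that satisfies Assumption 1 and $s_i\le n^{1/4-\delta}$.*

*(b) There are $K$ and $\rho$ with the following property. For every choice of $\lambda$ and $\mu$ satisfying Assumption 2, some sequence of models satisfies Assumption 1 and $\max_ks_k\le n^{1/4+\delta}$, and has an element with $|T_{ij}|\to\infty$ in probability.*

### 3.3 Asymptotic distribution of the trace-corrected de-biased Lasso

**Assumption 4.** $\log n/\{2\log(1/\rho)\}\le H\le K\log p$.

Since $p\ge n$, such an $H$ exists after enlarging $K$ if necessary.

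**Theorem 4.** *Under Assumptions 1–4,*
$$(\tilde a_{ij}-a_{ij})/\widetilde{se}_{ij}\overset d\to\mathcal N(0,1),\qquad n\,\widetilde{se}_{ij}^{\,2}\le\sigma_i^2\Theta_{jj}+o_p(1).$$

With $\mu\asymp\lambda_0$, the only sparsity condition is $s_i\log p=o(\sqrt n)$. By Theorem 3, the uncorrected method cannot reach this range. The bound $\sigma_i^2\Theta_{jj}$ is the asymptotic variance of the uncorrected estimator under (1), so the correction costs nothing in asymptotic length.

## 4 Conclusion

Some condition on the precision matrix is necessary for the nodewise de-biased Lasso in a VAR. The correct order is $\sqrt n$, and the relevant count is the number of columns selected by the nodewise regression. Beyond that order, formula (5) describes a bias that the fixed-design bootstrap can miss entirely. The ratio $\hat q_j/\sqrt n$ bounds this bias up to a constant and is available from the fitted model.

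Our results are asymptotic, and we report no numerical experiments. The proofs use Gaussian errors through Stein's formula. They also require deterministic penalties with a large enough constant, so they do not cover cross-validation. Both extensions remain open, as does the question of whether a bootstrap that regenerates the series reproduces (5).

# Supplementary Material

## A Proofs of the theoretical results

We compare the nodewise regression with its penalized population version, as van de Geer (2019) does for independent data. The population residual gives a martingale, and the difference is handled by the second-order Stein formula of Bellec and Zhang (2021). Differentiating a penalized estimator with respect to the design follows Bellec and Zhang (2023). Localizing by a Lipschitz extension follows Bellec (2023).

We fix $i,j$ and write $\varepsilon=\varepsilon_i$ and $\sigma=\sigma_i$. Constants depend only on $K$ and $\rho$, and on $\omega$ in the tree model. They do not depend on $C_0$.

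### A.1 Preliminary results

The autocovariances satisfy $\|A^h\Sigma\|\le C\rho^h$. Hence $\|\operatorname{Var}(Xx)\|\le C\|x\|^2$ for every deterministic $x$.

Let $\chi$ be a centred Gaussian vector of dimension at most $2n$ with bounded covariance, and let $F$ be a deterministic matrix of bounded norm. Then $\operatorname{Var}(\chi^\top F\chi)\le Cn$, and the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$P\big(|\chi^\top F\chi-E\chi^\top F\chi|>nt\big)\le2\exp\{-cn\min(t,t^2)\}.$$
A union bound over coordinates shows that, for deterministic $x$, w.h.p.,
$$\|X^\top\varepsilon/n\|_\infty\le C\lambda_0,\qquad \|(X^\top X/n-\Sigma)x\|_\infty\le C\lambda_0\|x\|.\tag{6}$$
Now let $1\le m\le n/\log p$. Take a $1/4$-net of the unit sphere on each support of size $m$, with at most $(9p)^m$ points in total. A union bound gives, w.h.p.,
$$\sup_{\|x\|_0\le m,\ \|x\|=1}\big|x^\top(X^\top FX-EX^\top FX)x\big|/n\le C\lambda_0\sqrt m.\tag{7}$$

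Take $F=I$ and $m=m_0:=\lfloor c_0n/\log p\rfloor$ with $c_0$ small. It follows that $X\in\mathcal X$ w.h.p., where $\mathcal X$ is the set of matrices satisfying the sparse Riesz condition of Zhang and Huang (2008):
$$c\|x\|^2\le\|Xx\|^2/n\le C\|x\|^2\quad\text{whenever }\|x\|_0\le m_0.\tag{8}$$
We have $\mu^{-2}\le n/(C_0^2\log p)$. For large $C_0$, (8) therefore applies to all the supports of size $C\mu^{-2}$ that occur below.

We treat the two procedures together. The *Lasso case* is (3) with $\pi(t)=\mu|t|$, $W=I$, $\beta=0$ and $H=0$. In that case we put $D=I$ in (4), so that $w=\hat Z_j$ and $Q=P_j$. The *corrected case* uses the penalty of Section 2.3 and Assumption 4.

For a solution $\gamma$ of (3), let $\theta$ equal $1$ in position $j$ and $-\gamma$ elsewhere. Put $g=X_{-j}^\top w/n$. The optimality conditions are $g_k\in\partial\pi(\gamma_k)$. In both cases they imply
$$|g_k|\le2\mu,\qquad g_k\gamma_k\ge\mu|\gamma_k|.\tag{9}$$

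**Lemma 1.** *Let $X\in\mathcal X$, and let $W$ be symmetric with $\|W-I\|\le1/2$. Then (3) has a unique solution, and*
$$|S|\le C\mu^{-2},\qquad \|\theta\|+\|N\|+\|Q\|\le C,\qquad c\sqrt n\le\|w\|\le C\sqrt n.$$
*Let $(X',W')$ be another such pair, and put $\Delta=\|X-X'\|/\sqrt n+\|W-W'\|$. Then*
$$\|\theta-\theta'\|+\|w-w'\|/\sqrt n\le C\Delta .$$
*In the corrected case, also $\|Q-Q'\|_*\le C\mu^{-2}\Delta$.*

**Proof.** *Step 1.* A solution exists because the objective is coercive. Comparison with $\gamma=0$ gives $\|X\theta\|\le C\sqrt n$, and hence $\|w\|\le C\sqrt n$. Choose $U\subseteq S$ with $|U|=\min(|S|,m_0)$. By (8) and (9),
$$\mu^2|U|\le\|g_U\|^2\le C\|w\|^2/n\le C.$$
Thus $|U|<m_0$, so $U=S$. Now (8) applies to $\theta$. It gives $\|\theta\|\le C$ and, since $\|\theta\|\ge1$, also $\|w\|\ge c\sqrt n$.

*Step 2.* Put $x=\theta-\theta'$. Monotonicity of $\partial\pi$ gives $(g-g')^\top(\gamma-\gamma')\ge0$, that is,
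$$x^\top X^\top WXx\le-x^\top(X^\top WX-X'^\top W'X')\theta'.$$
On the index set $S\cup S'\cup\{j\}$, the matrix in parentheses has norm at most $Cn\Delta$. The left side is at least $cn\|x\|^2$. Hence $\|x\|\le C\Delta$, which also proves uniqueness. It follows that $\|w-w'\|\le C\sqrt n\Delta$, and that $\|g_U-g_U'\|\le C\Delta$ for $U=S\cup S'$.

*Step 3.* Form $D$, $J$ and $N$ on $U=S\cup S'$, with $D_{kk}=0$ for $k\notin S$. This leaves $Q$ unchanged. By (8),
$$I+D^{1/2}JD^{1/2}=(I-D)+D^{1/2}(I+J)D^{1/2}\succeq cI .$$
Therefore $N=D^{1/2}(I+D^{1/2}JD^{1/2})^{-1}D^{1/2}$ is well defined, symmetric and bounded. The matrices $Q$ and $R:=(I+DJ)^{-1}=I-NJ$ are then bounded as well.

In the corrected case, the optimality conditions are equivalent to $\gamma_k=\eta(\gamma_k+g_k)$. Here $\eta$ is the odd function with
$$\eta(t)=\begin{cases}0,&0\le t\le\mu,\\ (t-\mu)^2/(4\mu),&\mu\le t\le3\mu,\\ t-2\mu,&t\ge3\mu.\end{cases}$$
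Its derivative is Lipschitz with constant $1/(2\mu)$, and takes the value $D_{kk}$ at $\gamma_k+g_k$. Step 2 and the Cauchy–Schwarz inequality give
$$\|D-D'\|_*\le C\sqrt{|U|}\,\Delta/\mu\le C\mu^{-2}\Delta .$$
Since $N=RD$ and $N'=D'R'^\top$, we have
$$N-N'=R\{D-D'+D(J'-J)D'\}R'^\top .$$
Also $\|J-J'\|\le C\Delta$ and $|U|\le C\mu^{-2}$, so $\|N-N'\|_*\le C\mu^{-2}\Delta$. Finally, $WX_U/\sqrt n$ is bounded and changes by at most $C\Delta$, while $\|N\|_*\le C\mu^{-2}$. The bound for $Q-Q'$ follows. ∎

**Lemma 2.** *For $X\in\mathcal X$, every iterate of Algorithm 1 has $\|\beta\|_1\le1/4$. The final iterate satisfies*
$$\|\beta\|\le C/\sqrt{\log p},\qquad \max_{h\le H}|\operatorname{tr}\{(W-Q)L^h\}|\le1 .$$
*For $X,X'\in\mathcal X$, it also satisfies $\|\beta(X)-\beta(X')\|_1\le\|X-X'\|/\sqrt n$.*

**Proof.** Let $\Psi(\beta,X)$ be the update map on the ball $\|\beta\|_1\le1/4$, where $\|W-I\|\le1/2$. We have $H/(n\mu^2)\le K/C_0^2$. For large $C_0$, Lemma 1 therefore gives
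$$\|\Psi\|_\infty\le C/(n\mu^2),\qquad\|\Psi\|_1\le1/4,$$
$$\|\Psi(\beta,X)-\Psi(\beta',X')\|_1\le\tfrac14\big(\|\beta-\beta'\|_1+\|X-X'\|/\sqrt n\big).$$
The first bound gives $\|\beta\|\le C\sqrt H/\log p\le C/\sqrt{\log p}$. The third gives the Lipschitz property by induction on the iterations. It also gives $\|\beta-\Psi(\beta,X)\|_1\le4^{-\log n}\le1/n$ at the final iterate. It remains to note that $\operatorname{tr}\{(W-Q)L^h\}=(n-h)\{\beta_h-\Psi_h(\beta,X)\}$. ∎

From now on, $\beta$ denotes the final iterate in the corrected case.

Let $\gamma^\circ$ minimize $\theta^\top\Sigma\theta+2\sum_k\pi(\gamma_k)$, and let $\theta^\circ$ be the corresponding vector in $\mathbb R^p$. Define
$$Z^\circ=X\theta^\circ,\qquad \tau_\circ^2=\theta^{\circ\top}\Sigma\theta^\circ,\qquad g^\circ=(\Sigma\theta^\circ)_{-j}=\Sigma_{-j,-j}(\gamma_j-\gamma^\circ),$$
$$S^\circ=\{k:|g_k^\circ|\ge\mu/2\},\qquad \nu=X_{-j}^\top Z^\circ/n-g^\circ .$$
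Then $g_k^\circ\in\partial\pi(\gamma_k^\circ)$, so $S^\circ$ contains the support of $\gamma^\circ$. Comparison with $\gamma=0$ shows that $\|\theta^\circ\|\le C$ and $\|\gamma_j\|\le C$. In particular, $\kappa_j\le C\mu^{-2}$ and $c\le\tau_\circ\le C$.

**Lemma 3.** *We have $\|\gamma^\circ-\gamma_j\|\le C\mu\sqrt{\kappa_j}$, $|S^\circ|\le C\kappa_j$ and $E\|\nu_{S^\circ}\|^2\le C\kappa_j/n$. Moreover, w.h.p., $\|\nu\|_\infty\le\mu/4$ and*
$$\|\theta-\theta^\circ\|+\|w-Z^\circ\|/\sqrt n\le C\big(\|\nu_{S^\circ}\|+\|\beta\|\big).\tag{10}$$
*The right side of (10) is $O_p(1/\sqrt{\log p})$.*

**Proof.** *Step 1.* Let $U=\{k:|\gamma_{jk}|>\mu\}$. Then $|U|\le\kappa_j$ and $\sum_{k\notin U}\gamma_{jk}^2\le\mu^2\kappa_j$. Compare the population objective at $\gamma^\circ$ with its value at the restriction of $\gamma_j$ to $U$. Since $\pi$ is $2\mu$-Lipschitz,
$$c\|\gamma^\circ-\gamma_j\|^2\le C\mu^2\kappa_j+4\mu\sqrt{\kappa_j}\,\|\gamma^\circ-\gamma_j\|.$$
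This proves the first claim. It implies $\|g^\circ\|^2\le C\mu^2\kappa_j$, and hence $|S^\circ|\le C\kappa_j$. Each $\nu_k$ has mean zero and variance at most $C/n$. The bound on $\|\nu\|_\infty$ follows from (6).

*Step 2.* Let $\Gamma$ be the Gram matrix of the vectors $\{L^h+(L^h)^\top\}Z^\circ/\sqrt n$, $h\le H$. For deterministic $x\in\mathbb R^H$,
$$x^\top(E\Gamma)x\le C\|W(x)-I\|_F^2/n\le C\|x\|^2 .$$
Also $E\|\Gamma-E\Gamma\|_F^2\le CH^2/n\to0$. Thus $\|\Gamma\|\le C$ w.h.p., and then $\|(W-I)Z^\circ\|\le C\sqrt n\|\beta\|$.

*Step 3.* Put $x=\gamma-\gamma^\circ$. Then
$$g-g^\circ=\nu+X_{-j}^\top(W-I)Z^\circ/n-X_{-j}^\top WX_{-j}x/n.\tag{11}$$
Monotonicity gives $(g_k-g_k^\circ)x_k\ge0$ for all $k$. For $k\notin S^\circ$, (9) gives the stronger bound $(g_k-g^\circ_k)x_k\ge\mu|x_k|/2\ge\nu_kx_k$. Multiplying (11) by $x^\top$ therefore yields
$$x^\top X_{-j}^\top WX_{-j}x/n\le\|\nu_{S^\circ}\|\|x\|+\|X_{-j}x\|\,\|(W-I)Z^\circ\|/n .$$
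The vector $x$ is supported on $S\cup S^\circ$, so (8) and Step 2 give $\|x\|\le C(\|\nu_{S^\circ}\|+\|\beta\|)$. Since $w-Z^\circ=(W-I)Z^\circ-WX_{-j}x$, we obtain (10). The last claim follows from $\kappa_j/n\le C/\log p$ and Lemma 2. ∎

For a Lipschitz function on a Borel set $\Omega\subseteq\mathbb R^n$, the derivative means that of any Lipschitz extension. Two locally Lipschitz functions that agree on a Borel set have equal derivatives almost everywhere on it. The derivative is therefore well defined almost everywhere on $\Omega$. At density points of $\Omega$, it obeys every Lipschitz bound that holds on $\Omega$.

**Lemma 4.** *Let $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$, and let $f:\Omega\to\mathbb R^n$ be $\Lambda$-Lipschitz. Suppose that $\|f\|\le\delta\sqrt n$ on $\Omega$, and that $\|\nabla f\|_F\le\delta\sqrt n$ almost everywhere on $\Omega$. Then*
$$E\Big[1_{\{\varepsilon\in\Omega\}}\big\{\varepsilon^\top f(\varepsilon)-\sigma^2\operatorname{tr}\nabla f(\varepsilon)\big\}^2\Big]\le n\big\{(\sigma^2+\sigma^4)\delta^2+\sigma^4\Lambda^2P(\varepsilon\notin\Omega)\big\}.$$

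**Proof.** Extend $f$ to $\mathbb R^n$ by Kirszbraun's theorem, and project its values onto the ball of radius $\delta\sqrt n$. The resulting map $\bar f$ is $\Lambda$-Lipschitz and equals $f$ on $\Omega$. For Lipschitz maps, Theorem 2.1(ii) of Bellec and Zhang (2021) states that
$$E(\varepsilon^\top\bar f-\sigma^2\operatorname{tr}\nabla\bar f)^2=\sigma^2E\|\bar f\|^2+\sigma^4E\operatorname{tr}\{(\nabla\bar f)^2\}.$$
The last trace is at most $\|\nabla\bar f\|_F^2$. This is at most $\delta^2n$ on $\Omega$ and at most $\Lambda^2n$ elsewhere. ∎

The next proposition is the main step. It uses no sparsity of $a_i$.

**Proposition 2.** *Under Assumptions 1 and 2, in both cases,*
$$w^\top\varepsilon=Z^{\circ\top}\varepsilon+\sum_{h\ge1}\big(\theta^\top A^{h-1}\Sigma_{e,i}\big)\operatorname{tr}\{(W-Q)L^h\}+o_p(\sqrt n).\tag{12}$$
*Moreover, $\|w\|^2/n=\tau_\circ^2+o_p(1)$ and $\xi:=Z^{\circ\top}\varepsilon/(\sigma\tau_\circ\sqrt n)\overset d\to\mathcal N(0,1)$.*

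**Proof.** Step 1 treats the martingale term. Step 2 differentiates $w$ with respect to $\varepsilon$. Step 3 applies Lemma 4.

*Step 1.* The variance of $\|Z^\circ\|^2/n$ is $O(1/n)$, so (10) gives the claim about $\|w\|$. The products $Z^\circ_te_{it}$ are martingale differences with bounded fourth moments. Their conditional variances sum to $\sigma^2\|Z^\circ\|^2$. The martingale central limit theorem gives the limit of $\xi$.

*Step 2.* Put $b_h=A^{h-1}\Sigma_{e,i}/\sigma^2$, so that $\|b_h\|\le C\rho^h$. By Gaussianity, $\varepsilon$ is independent of $\mathbf y_0$ and of the vectors $\mathbf e_t-b_1e_{it}$, $1\le t\le n$. Condition on these variables. Then
$$X=\tilde X+\sum_{h\ge1}L^h\varepsilon\,b_h^\top$$
with $\tilde X$ fixed. Thus $X$ is a $C$-Lipschitz function of $\varepsilon$ in operator norm. By Lemmas 1 and 2, on the set $\{X\in\mathcal X\}$ the maps $w$, $\sqrt n\,\theta$ and $\sqrt n\,W$ are also $C$-Lipschitz.

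Let a dot denote the derivative in a direction $\zeta\in\mathbb R^n$. Almost everywhere on this set,
$$\dot\gamma_k=0\quad(k\notin S),\qquad \dot\gamma_S=D(\dot\gamma_S+\dot g_S).\tag{13}$$
In the corrected case, this is the chain rule applied to $\gamma_k=\eta(\gamma_k+g_k)$. In the Lasso case, partition the set according to the sign vector of $\gamma$. On each of the finitely many pieces, $\gamma_{S^c}$ and $g_S$ are constant, which gives (13) with $D=I$.

Put $\chi=W\dot X\theta+\dot WX\theta$. Then
$$\dot w=\chi-WX_S\dot\gamma_S,\qquad n\dot g_S=\dot X_S^\top w+X_S^\top\dot w .$$
Substitution in (13) gives $\dot\gamma_S=N(\dot X_S^\top w+X_S^\top\chi)/n$. Hence
$$\dot w=(W-Q)\dot X\theta+(I-QW^{-1})\dot WX\theta-WX_SN\dot X_S^\top w/n.\tag{14}$$

Write $L_x=\sum_h(x^\top b_h)L^h$, so that $\dot Xx=L_x\zeta$ and $\|L_x\|\le C\|x\|$. We view the three terms of (14) as linear maps of $\zeta$.

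- The first is $(W-Q)L_\theta$.
- The second factors through $\dot\beta\in\mathbb R^H$. Its norm is bounded, because $\|\dot W\|\le C\|\zeta\|/\sqrt n$ and $\|X\theta\|\le C\sqrt n$. Its nuclear norm is therefore at most $CH$.
- The third is $-\sum_h\{WX_SN(b_h)_S/n\}\,w^\top L^h$. Summand $h$ has rank at most one and norm at most $C\rho^h$, so the nuclear norm of the sum is bounded.

We conclude that
$$\nabla w=(W-Q)L_\theta+\mathcal R,\qquad\|\mathcal R\|_*\le C(H+1).$$

*Step 3.* By Lemmas 2 and 3, there is a deterministic sequence $\delta_n\to0$ for which the event
$$\Omega=\big\{X\in\mathcal X,\ \ \|\beta\|+\|\theta-\theta^\circ\|+\|w-Z^\circ\|/\sqrt n\le\delta_n\big\}$$
holds w.h.p. On $\Omega$, the map $f=w-X\theta^\circ$ is $C$-Lipschitz in $\varepsilon$, and
$$\nabla f=(W-I)L_\theta+L_{\theta-\theta^\circ}-QL_\theta+\mathcal R .$$
We have $\|W-I\|_F\le\sqrt{2n}\,\|\beta\|$ and $\|Q\|_F\le C\sqrt{|S|}\le C/\mu$. Therefore
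$$\|\nabla f\|_F\le C(\delta_n\sqrt n+\mu^{-1}+H+1)=o(\sqrt n).$$
Apply Lemma 4 to each section of $\Omega$, and average over the conditioning variables. This gives $\varepsilon^\top f=\sigma^2\operatorname{tr}\nabla f+o_p(\sqrt n)$. Since $\operatorname{tr}L_{\theta^\circ}=0$,
$$\operatorname{tr}\nabla f=\operatorname{tr}\{(W-Q)L_\theta\}+O(H+1).$$
As $H=o(\sqrt n)$, this proves (12). ∎

**Lemma 5.** *Under Assumptions 1–3, in both cases, $\hat\sigma_i=\sigma+O_p(n^{-1/2})$ and $w^\top X_j/n\ge\tau_\circ^2+o_p(1)$. The $t$-statistic equals $w^\top\varepsilon/(\hat\sigma_i\|w\|)+o_p(1)$.*

**Proof.** We have $s_i\log p=o(\sqrt n)$, and hence $s_i=o(m_0)$. Let $U$ be the support of $a_i$. By Lemma 4.1 of Bickel et al. (2009), (8) implies
$$\|Xx\|^2/n\ge c\|x_U\|^2\quad\text{whenever }\|x_{U^c}\|_1\le3\|x_U\|_1 .$$
By (6), $\|X^\top\varepsilon/n\|_\infty\le\lambda/2$ w.h.p. For $x=\hat a_i^{\rm Lasso}-a_i$, the basic inequality then reads $\|Xx\|^2/n+\lambda\|x_{U^c}\|_1\le3\lambda\|x_U\|_1$. Hence
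$$\|x\|_1\le Cs_i\lambda,\qquad\|Xx\|^2/n\le Cs_i\lambda^2.$$
Every selected column satisfies $|X_k^\top Xx|/n\ge\lambda/2$. The counting argument in Step 1 of Lemma 1 gives $\hat s_i\le Cs_i$. Expanding the residual sum of squares now gives
$$\hat\sigma_i^2=\sigma^2+O_p(n^{-1/2}+s_i\lambda^2)=\sigma^2+O_p(n^{-1/2}).$$

By (6) and (10), $w^\top X_j/n=(\Sigma\theta^\circ)_j+o_p(1)$. Also $(\Sigma\theta^\circ)_j=\tau_\circ^2+\gamma^{\circ\top}g^\circ\ge\tau_\circ^2$. In particular, $w^\top X_j>0$ w.h.p., and the $t$-statistic then equals
$$\frac{w^\top\varepsilon-n\,g^\top x_{-j}}{\hat\sigma_i\|w\|}.$$
By (9), $\sqrt n\,|g^\top x_{-j}|\le C\sqrt n\,\mu s_i\lambda$, which tends to zero by Assumption 3. ∎

### A.2 Proofs of the theoretical results in Section 3.1

**Proof of Proposition 1.** Take the Lasso case of Lemma 3. W.h.p., $\|\nu_{S^\circ}\|\le\mu\sqrt{|S^\circ|}/4$. Hence $x=\hat\gamma_j-\gamma^\circ$ satisfies $\|x\|\le C\mu\sqrt{\kappa_j}$, and the error bound follows.

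For $k\in S\setminus S^\circ$, equations (9) and (11) give $|X_k^\top X_{-j}x|/n\ge\mu-\mu/2-\mu/4$. By (8),
$$\mu^2|S\setminus S^\circ|\le C\|x\|^2\le C\mu^2\kappa_j .$$
Together with $|S^\circ|\le C\kappa_j$, this bounds $\hat q_j$. ∎

**Proof of Theorem 1.** In the Lasso case, $\operatorname{tr}\{(W-Q)L^h\}=-\operatorname{tr}(P_jL^h)$. Proposition 2 gives
$$\hat Z_j^\top\varepsilon/(\sigma\|\hat Z_j\|)=\xi+B_{ij}+o_p(1).$$
Since $|\operatorname{tr}(P_jL^h)|\le\hat q_j$, Lemma 1 gives $|B_{ij}|\le C\hat q_j/\sqrt n\le C\sqrt n/\log p$ w.h.p. By Lemma 5, $(\sigma/\hat\sigma_i-1)B_{ij}=o_p(1)$. The last assertion of Lemma 5 now proves the theorem with $\xi_{ij}=\xi$. ∎

**Proof of Corollary 1.** Part (a) follows from Theorem 1, Proposition 1 and the bound
$$\kappa_j\le1+\min\{q_j,\ \|\gamma_j\|_1/\mu,\ C/\mu^2\}.$$

For part (b), note that $\|\hat\theta_j^\top A^{h-1}\Sigma_e\|\le C\rho^h$ when $X\in\mathcal X$. On that event, Minkowski's inequality applied to (5) gives
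$$\sum_{i=1}^pB_{ij}^2\le C\hat q_j^2/n\le Cn/(\log p)^2=o(p).$$
Thus $p^{-1}\sum_iP(|B_{ij}|>t)\to0$ for every $t>0$. Theorem 1 holds along every sequence of rows $i$, so $T_{ij}-B_{ij}$ converges to $\mathcal N(0,1)$ uniformly in $i$. These two facts prove the claim. ∎

### A.3 Proofs of the theoretical results in Section 3.2

In the tree model, $\Sigma\succeq\Sigma_e=I$. The triangular structure gives $\|A^h\|\le C(1+h)\phi^h$, which verifies the bounds in Assumption 1. Assumption 3 holds because $s_i=0$. By (6), $\hat a_i^{\rm Lasso}=0$ w.h.p.

**Proof of Theorem 2 (a).** Step 1 computes the precision row. Step 2 bounds $\hat q_j$ from below. Step 3 shows that all selected directions contribute with the same sign, and Step 4 evaluates (5).

*Step 1.* Let $M$ be the matrix with $(Mu)_k=\omega(\sqrt2u_k-u_{2k}-u_{2k+1})$, and let $\iota$ be the first unit vector. The moving average representation is
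$$u_t=\sum_{h\ge0}\phi^he^u_{t-h},\qquad
v_t=\sum_{h\ge0}\Big\{(1-\phi^2)h\phi^{h-1}Me^u_{t-h}+\phi^he^v_{t-h}+\phi^he_{i,t-1-h}\,\iota\Big\}.\tag{15}$$
We use the sums
$$\sum_h\phi^{2h}=\frac1{1-\phi^2},\qquad\sum_hh\phi^{2h-1}=\frac{\phi}{(1-\phi^2)^2},\qquad\sum_hh^2\phi^{2h-2}=\frac{1+\phi^2}{(1-\phi^2)^3}.\tag{16}$$
The variable $y_{it}$ is independent of $(u_t,v_t)$. Equations (15) and (16) give
$$E(v_t\mid u_t)=\phi Mu_t,\qquad\operatorname{Var}(v_t\mid u_t)=(I+MM^\top+\iota\iota^\top)/(1-\phi^2).$$

Consider column $j$ of $\Theta$ divided by $\Theta_{jj}$. Its off-diagonal elements are $-\gamma_j$. By block inversion, its coordinate $i$ is zero, its $v$-block is a vector $x$, and its $u$-block is $-\phi M^\top x$. The vector $x$ is determined by
$$x_1=1,\qquad\{(I+MM^\top)x\}_k=0\quad(k\ne1).$$
The matrix $MM^\top$ has diagonal elements $4\omega^2$. Its element linking $k$ with $2k$ or $2k+1$ is $-\sqrt2\omega^2$, and its other elements vanish.

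Say that $k$ has level $l$ if $2^l\le k<2^{l+1}$. A vector with value $x^{(l)}$ on level $l$ solves the equations if $x^{(0)}=1$, $x^{(d+1)}=0$ and
$$(1+4\omega^2)x^{(l)}=\sqrt2\,\omega^2\{x^{(l-1)}+2x^{(l+1)}\},\qquad1\le l\le d .$$
The solution is
$$x^{(l)}=2^{-l/2}\,\frac{\sinh\{(d+1-l)\vartheta\}}{\sinh\{(d+1)\vartheta\}}\asymp2^{-l/r},\qquad0\le l\le d.\tag{17}$$
The $u$-coordinates at level $l\le d+1$ are at most $C2^{-l/r}$ in absolute value, and the remaining ones vanish. Since $r<2$,
$$\kappa_j\asymp\sum_{l=0}^d2^l\min\{1,2^{-2l/r}\mu^{-2}\}\asymp\min(2^d,\mu^{-r}).$$
In particular, $\kappa_j\to\infty$ and
$$\mu^2\kappa_j\le C\kappa_j^{1-2/r}\to0.\tag{18}$$

*Step 2.* We claim that $\hat q_j\ge c\kappa_j$ w.h.p. This is immediate if $\hat q_j\ge2^{d-1}$. Otherwise, let $l$ be the smallest positive integer with $2^{l-1}\ge\hat q_j$, so that $l\le d$. At least half of the $v$-series at level $l$ are not selected. By (17), Proposition 1 and (18),
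$$c\,2^{l(1-2/r)}\le\|\hat\gamma_j-\gamma_j\|^2\le C\kappa_j^{1-2/r}.$$
The exponent $1-2/r$ is negative, so $2^l\ge c\kappa_j$. For large $n$ this forces $l\ge2$, and then $\hat q_j>2^{l-2}\ge c\kappa_j$.

*Step 3.* Let $F(t)=t^2/(1-\phi t)=\sum_{h\ge2}\phi^{h-2}t^h$. By (16), the sequences
$$\psi_1=(1-\phi^2)^{1/2}(\phi^h)_{h\ge0},\qquad \psi_2=(1-\phi^2)^{3/2}\Big(h\phi^{h-1}-\frac{\phi^{h+1}}{1-\phi^2}\Big)_{h\ge0}$$
are orthonormal. The shift $(V\psi)_h=\psi_{h+1}$ satisfies $V\psi_1=\phi\psi_1$ and $V\psi_2=\phi\psi_2+(1-\phi^2)\psi_1$. On their span, $F(V)$ is therefore triangular, with diagonal elements $F(\phi)$ and off-diagonal element $(1-\phi^2)F'(\phi)$. The smallest eigenvalue of its symmetric part is
$$F(\phi)-\tfrac12(1-\phi^2)F'(\phi)=F(\phi)\,(1-1/\phi+\phi/2),$$
which is positive for $\phi=0.9$.

Now let $x\in\mathbb R^p$ vanish in positions $i$ and $j$. By (15), $x^\top\mathbf y_t$ is a sum of independent moving averages, each with a coefficient sequence $\psi$ in this span. Such a moving average has lag-$h$ autocovariance $\langle\psi,V^h\psi\rangle$. Consequently,
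$$\sum_{h\ge2}\phi^{h-2}\operatorname{Cov}(x^\top\mathbf y_{t+h},x^\top\mathbf y_t)\ge c\,x^\top\Sigma x\ge c\|x\|^2.$$
The left side differs from $E\,x^\top X^\top F(L)Xx/n$ by at most $C\|x\|^2/n$.

Apply (7) to the matrix $F(L)$ with $m=\lceil C\kappa_j\rceil$. By (18), $\lambda_0\sqrt m\to0$. Together with (8), this shows that, w.h.p.,
$$(Xx)^\top F(L)(Xx)\ge c\|Xx\|^2\tag{19}$$
for all such $x$ with at most $C\kappa_j$ non-zero elements.

*Step 4.* In the tree model, $A^{h-1}\Sigma_{e,i}$ is the $i$th unit vector for $h=1$. For $h\ge2$, it is $\phi^{h-2}$ times the $j$th unit vector. Thus
$$-\|\hat Z_j\|B_{ij}=-\hat\gamma_{ji}\operatorname{tr}(P_jL)+\operatorname{tr}\{P_jF(L)\}.$$
Since $\gamma_{ji}=0$, Proposition 1 and (18) show that the first term is $o(\hat q_j)$ w.h.p.

The selected columns other than column $i$ span a space of dimension at least $\hat q_j-1$, on which (19) holds. Evaluating the trace in an orthonormal basis gives
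$$\operatorname{tr}\{P_jF(L)\}\ge c(\hat q_j-1)-\|F(L)\| .$$
By Step 2 and $\|\hat Z_j\|\le C\sqrt n$, we obtain $B_{ij}\le-c\kappa_j/\sqrt n$ w.h.p. The opposite bound follows from Theorem 1 and Proposition 1.

If $\kappa_j=o(\sqrt n)$, Corollary 1 gives the standard normal limit. Otherwise $B_{ij}\le-c$ w.h.p. along a subsequence. Along it, Theorem 1 gives $\limsup P(T_{ij}\ge0)<1/2$, so that limit fails. ∎

**Proof of Theorem 2 (b).** Part (a) and Theorem 1 give $-T_{ij}\asymp\kappa_j/\sqrt n\to\infty$ w.h.p. By Lemmas 1 and 5, $\widehat{se}_{ij}\asymp n^{-1/2}$ w.h.p. This proves the rate and the failure of the LDPE interval. For the other two intervals, it suffices to show that the bootstrap quantiles are $O_p(1)$.

Work on the event $\hat a_i^{\rm Lasso}=0$. The residual vector is then $\varepsilon$, and $Y_i^*=\varepsilon^*$. Under either scheme, the $\varepsilon_t^*$ are conditionally independent and centred, and $\sum_tE^*\varepsilon_t^{*4}=O_p(n)$. Also $\|\varepsilon^*\|^2/n\to1$ in probability.

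We have $\max_{t,k}X_{tk}^2=O_p(\log p)$, so (8) gives $\max_k\sum_tX_{tk}^4=O_p(n\log p)$. Symmetrization, Hoeffding's maximal inequality and the Cauchy–Schwarz inequality give
$$E^*\|X^\top\varepsilon^*\|_\infty\le C\sqrt{\log p}\,\Big(\max_k\sum_tX_{tk}^4\Big)^{1/4}\Big(\sum_tE^*\varepsilon_t^{*4}\Big)^{1/4}=O_p\{\sqrt n(\log p)^{3/4}\}.$$
This is $o_p(n\lambda^*)$. Hence the bootstrap Lasso is zero with conditional probability $1-o_p(1)$. On that event,
$$T^*_{ij}=\frac{\hat Z_j^\top\varepsilon^*}{\|\hat Z_j\|\,\|\varepsilon^*\|/\sqrt n}.$$

It remains to show that $E^*(\hat Z_j^\top\varepsilon^*)^2=O_p(n)$. For the residual bootstrap, this quantity is at most $\|\hat Z_j\|^2\|\varepsilon\|^2/n$. For the wild bootstrap, let $\bar\varepsilon$ be the mean residual. The quantity is then at most
$$2\sum_tZ_t^{\circ2}(e_{it}-\bar\varepsilon)^2+2\|\hat Z_j-Z^\circ\|^2\max_t(e_{it}-\bar\varepsilon)^2=O_p(n)+O_p(\kappa_j\log n),$$
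by Lemma 3. This is $O_p(n)$ because $\kappa_j\le Cn/\log p$. Chebyshev's inequality now bounds the quantiles. ∎

**Proof of Corollary 2.** We have $\mu^{-r}\asymp(n/\log n)^{r/2}=o(n)$. This is $o(\sqrt n)$ for $r\le1$, and its ratio to $\sqrt n$ diverges for $r>1$. Part (a) follows from Theorem 2.

The matrix $\Sigma$ is diagonal outside one block of size less than $2^{d+3}$, and (17) gives $q_j\ge2^d$. Hence $\max_kq_k\asymp2^d$. Part (b) now follows from Theorem 2 in the same way. ∎

**Proof of Theorem 3.** In part (a), Assumption 3 holds and $\mu n^{1/4}\to\infty$, so Corollary 1 applies. For part (b), we use one of two models according to the value of $\mu$. It suffices to treat the two resulting subsequences separately.

*Case 1: $\mu\le n^{-1/4-\delta/2}$.* Use the tree model with $2^d\asymp n$, and fix $\omega$ so that $r>2/(1+2\delta)$. Then $\kappa_j/\sqrt n\to\infty$, and Theorem 2 gives $T_{ij}\to-\infty$ in probability. We take the constants $K\ge2$ and $\rho$ of this model.

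*Case 2: $\mu>n^{-1/4-\delta/2}$.* Put $m=\lceil1/\mu\rceil$. Then $m=o(\sqrt n)$, and $2m\le n^{1/4+\delta}$ for large $n$. Choose $i\ne j$ and disjoint sets $U_1,U_2$ of size $m$ that contain neither index. Put $U=U_1\cup U_2$.

Let $A$ be zero and $\Sigma_e$ be the identity, except that
$$a_{ik}=\begin{cases}2\lambda_0,&k\in U_1,\\-\lambda_0,&k\in U_2,\end{cases}\qquad
(\Sigma_e)_{jk}=(\Sigma_e)_{kj}=\begin{cases}\mu,&k\in U_1,\\2\mu,&k\in U_2.\end{cases}$$
Then $A^2=0$, $\|A\|\to0$ and $\|\Sigma_e-I\|\to0$, so Assumption 1 holds for large $n$. The matrix $\Sigma$ equals $\Sigma_e$ except in position $(i,i)$.

The two groups cancel in coordinate $j$, so $\Sigma a_i=a_i$. By (6), $\|X^\top Y_i/n\|_\infty\le C\lambda_0\le\lambda$ w.h.p. On that event the initial Lasso is zero. Since $a_{ij}=0$,
$$T_{ij}=\frac{\hat Z_j^\top\varepsilon+n\sum_{k\in U}g_ka_{ik}}{\|\hat Z_j\|\,\|Y_i\|/\sqrt n}.\tag{20}$$

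The matrix $\Sigma_{-j,-j}$ is diagonal, with ones on $U$. The population Lasso is therefore given by soft thresholding, and $g_k^\circ=\mu$ on $U$ and zero elsewhere. Thus $S^\circ=U$, and $\kappa_j=2m+1$. Propositions 1 and 2 give $\hat Z_j^\top\varepsilon=O_p(\sqrt n)$.

Lemma 3, (8) and (11) give $\|g_U-g_U^\circ\|=O_p(\sqrt{m/n})$. Since $\mu\sqrt n\to\infty$,
$$\sum_{k\in U}g_ka_{ik}=m\mu\lambda_0+O_p(m\lambda_0/\sqrt n)=m\mu\lambda_0\{1+o_p(1)\}.$$
As $m\mu\ge1$, the numerator of (20) is at least $\sqrt{n\log p}\,\{1+o_p(1)\}$. The denominator is $O_p(\sqrt n)$. Hence $T_{ij}\to\infty$ in probability. ∎

### A.4 Proof of the theoretical result in Section 3.3

**Proof of Theorem 4.** On the event $X\in\mathcal X$, we have $|\theta^\top A^{h-1}\Sigma_{e,i}|\le C\rho^h$. By Lemma 2, the terms of (12) with $h\le H$ sum to $O(1)$.

For $h>H$, we have $\operatorname{tr}(WL^h)=0$ and $|\operatorname{tr}(QL^h)|\le C\mu^{-2}$. Assumption 4 gives $\rho^H\le n^{-1/2}$, so these terms sum to at most
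$$C\rho^H\mu^{-2}\le C\sqrt n/\log p=o(\sqrt n).$$
Thus $w^\top\varepsilon=Z^{\circ\top}\varepsilon+o_p(\sqrt n)$. Proposition 2 and Lemma 5 give the normal limit. They also give
$$n\,\widetilde{se}_{ij}^{\,2}=\frac{\hat\sigma_i^2\,\|w\|^2/n}{(w^\top X_j/n)^2}\le\frac{\sigma^2}{\tau_\circ^2}+o_p(1).$$
Finally, $1/\Theta_{jj}$ is the minimum of $x^\top\Sigma x$ over vectors with $x_j=1$. Hence $\tau_\circ^2\ge1/\Theta_{jj}$, which proves the bound on the standard error. ∎
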